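\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Passive angle-based formation stabilization with bearing measurements: an Earnshaw theorem and the number of informed agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a formation of $N$ damped double integrators, call an agent \emph{plain} if it uses only velocities and its own bearings, with no common frame and no communication, and \emph{informed} otherwise. This paper studies how many informed agents a passive controller needs to stabilize a shape up to translation, rotation and scaling. A maximum principle, analogous to Earnshaw's theorem, shows that at least $d+1$ are needed in $\R^d$, for every full-dimensional shape and every sensing graph. The bound covers smooth controllers that are memoryless or have nonsingular internal dynamics. In the plane it is attained for every generic shape, on a graph with $3N-6$ edges designed from the shape: three agents exchange angles, and every other agent applies a constant linear combination of its bearings plus damping. If two of the three also measure their displacement in aligned frames, the formation converges from every initial state and is collision-free from almost every one. Couplings built from the Schl\"afli formula attain the bound, with local exponential convergence, for generic shapes in every dimension $d\ge4$ and for generic shapes in $\R^3$ with an agent inside the convex hull. For the other generic shapes in $\R^3$, five informed agents suffice.
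\end{abstract}

\section{Introduction}

A formation can be specified by displacements, distances, bearings or angles \cite{oh,jing}. Angles ask the least of the hardware, because a single camera measures them without a range sensor and without a compass. Passivity-based control, in turn, asks little of the model: a controller that behaves like a network of springs and dampers can be connected to mechanical agents whose masses and friction are unknown. It is natural to want both advantages at once.

Li, Borja, van der Schaft and Scherpen \cite{li} took up this task in the port-Hamiltonian framework, following the work of Stacey and Mahony \cite{stacey} on partial measurements. The force of an angle spring contains distances, which they replace by estimates. Their result is local, concerns triangulated Laman graphs, and assumes that bearings are communicated inside every triangle. Thus every agent uses more than its own measurements. In this paper we ask how much of this additional information is needed by passivity itself.

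The existing literature does not answer this question. The angle-only laws in \cite{basiri,chen} need neither communication nor a common frame, but they are not designed to be passive. The angle-based laws in \cite{jing,chensun,wan} use relative positions. So does the recent almost-global gradient law in \cite{zwg}, which also exchanges scalars along every edge. Bearing-only laws with almost global or global convergence are available when all agents share an orientation or align their frames \cite{zz,zld}, and \cite{song} treats Euler--Lagrange agents with prescribed bearings and no communication. Passive controllers that sustain nonzero equilibrium forces are designed in \cite{yue} from relative positions.

We call an agent plain if it acts on velocities and its own bearings in its own frame, and informed otherwise. The main contributions are as follows.
\begin{itemize}
\item[\textbf{(i)}] If the informed agents lie in a hyperplane, and in particular if there are at most $d$ of them, then no smooth passive controller that is memoryless or has nonsingular internal dynamics stabilizes any full-dimensional shape in $\R^d$ (Theorem~\ref{thm:lower}). As in Earnshaw's theorem \cite{earnshaw}, the energy satisfies an elliptic equation and cannot have a strict minimum. If all agents are plain and the energy is minimal at the target, distance estimators driven by relative velocities cannot provide exponential stabilization either (Theorem~\ref{thm:est}).
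\item[\textbf{(ii)}] For every generic planar shape, three suitably chosen informed agents suffice, whatever the number of agents, on a sensing graph designed from the shape. No estimator is used. With one displacement measurement, as in the maneuver controller of \cite{li}, convergence is global (Theorems~\ref{thm:plane} and~\ref{thm:man}). For a prescribed planar graph and informed set, exponential stabilizability within the class of (i) is equivalent to a linear matrix inequality (Theorem~\ref{thm:lmi}).
\item[\textbf{(iii)}] For local exponential stabilization of generic shapes on a designed graph, $d+1$ informed agents suffice when $d\ge4$. When $d=3$, four suffice if some agent is inside the convex hull, and five suffice in all cases (Theorem~\ref{thm:space}).
\end{itemize}

The constructions use several known ideas. A positive combination of bearings steers one agent to a Fermat--Weber point \cite{trinh,cheah}, and the three-point Weber problem with one repulsive weight was solved geometrically by Tellier \cite{tellier}. Stabilization by self-stresses comes from tensegrity theory \cite{connelly} and is the basis of affine formation control \cite{lin,zhao}, which uses relative positions and also needs $d+1$ leaders. There the affine degeneracy follows from the chosen linear law; here it is derived for a whole class of nonlinear controllers. Stresses are built one vertex at a time in \cite{alfakih}, and the potential of Section~\ref{sec:space} is a form of the Regge action \cite{regge}.

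Section 2 formulates the problem and Section 3 proves the lower bounds. Section 4 constructs and analyzes the planar controller. Section 5 treats prescribed graphs and higher dimensions, and Section 6 treats maneuvers. Examples and conclusions follow in Sections 7 and 8.

\section{Preliminaries and Problem Formulation}

\subsection{Preliminaries}

Consider $N$ agents with positions $q_n\in\R^d$, $d\ge2$. For $i\ne j$ put
\[
z_{ij}=q_j-q_i,\qquad r_{ij}=|z_{ij}|,\qquad s_{ij}=z_{ij}/r_{ij},\qquad P_{ij}=I-s_{ij}s_{ij}^T,
\]
so that $\nabla_i r_{ij}=-s_{ij}$ and $\partial s_{ij}/\partial q_j=P_{ij}/r_{ij}$. The sensing graph $\mathcal G$ is undirected, $\mathcal N_i$ is the set of neighbors of $i$, and $b_i=(s_{ij})_{j\in\mathcal N_i}$ lists the bearings measured by agent $i$. A rotation acts on a list of vectors entry by entry. In the plane, $s^\perp$ is $s$ rotated by $\pi/2$.

The target $q^*$ consists of distinct points that affinely span $\R^d$, and a star denotes evaluation at $q^*$. The desired shape is the manifold
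\[
\Sigma=\{(\lambda Rq_n^*+a)_{n=1}^N:\ \lambda>0,\ R\in SO(d),\ a\in\R^d\}.
\]

\subsection{Problem Formulation}

We use the port-Hamiltonian agent model of \cite{li},
\begin{equation}\label{model}
\dot q_n=v_n=p_n/m_n,\qquad \dot p_n=-D_n^rv_n+U_n,
\end{equation}
with masses $m_n>0$ and symmetric friction matrices $D_n^r\succeq0$. The corresponding block diagonal matrices are $M$ and $D^r$. A controller is a system
\[
\dot\xi=f(q,\xi,v),\qquad U=u(q,\xi,v),
\]
with a finite-dimensional state $\xi$, which may be absent. It is \emph{passive} if there is a storage function $S(q,\xi)$ such that
\begin{equation}\label{passive}
\nabla_qS^Tv+\nabla_\xi S^Tf+u^Tv\le0 .
\end{equation}
The total energy $\mathcal H=\frac12v^TMv+S$ is then nonincreasing. In local statements, $f$, $u$ and $S$ are smooth on an open set containing the equilibria considered, and \eqref{passive} is required on that set only.

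\begin{definition}\label{def:plain}
Agent $i$ is \emph{plain} if $\xi$ has a block $\xi_i$, possibly empty, such that
\[
\dot\xi_i=f_i(b_i,\xi_i,v),\qquad U_i=u_i(b_i,\xi_i,v),
\]
and this law does not depend on the orientation of the frame. That is, for some linear representation $\rho_i$ and all $R\in SO(d)$,
\[
f_i(Rb_i,\rho_i(R)\xi_i,Rv)=\rho_i(R)f_i(b_i,\xi_i,v),\qquad
u_i(Rb_i,\rho_i(R)\xi_i,Rv)=Ru_i(b_i,\xi_i,v).
\]
An agent that is not required to be plain is \emph{informed}.
\end{definition}

The definition is generous on purpose, since it is used for lower bounds. A plain agent may know all velocities, and an informed agent may know the entire state.

\begin{definition}\label{def:stab}
A controller \emph{stabilizes the shape} if the closed loop has a connected manifold $\mathcal T$ of equilibria with positions in $\Sigma$, containing a point $x^*=(q^*,\xi^*,0)$, such that every solution starting near $x^*$ converges to a point of $\mathcal T$. It does so \emph{exponentially} if, in addition, the Jacobian at $x^*$ has the eigenvalue $0$ with algebraic multiplicity $\dim\mathcal T$ and all other eigenvalues have negative real part. The controller is \emph{regular} if $\partial f/\partial\xi$ is nonsingular on $\mathcal T$.
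\end{definition}

The manifold $\mathcal T$ may be a single point. Memoryless controllers are regular, and so are controllers whose internal states are exponentially stable filters. The objective is to find the least number of informed agents for which a regular passive controller stabilizes the shape. For the constructions we need the following standard fact.

\begin{lemma}\label{lem:std}
Let $\mathcal M\subset\Sigma$ be a connected manifold of critical points of a smooth function $V$, with $q^*\in\mathcal M$. Suppose that $H=\nabla^2V(q^*)$ is positive semidefinite with kernel $T_{q^*}\mathcal M$, and let $D\succ0$. Then $U=-\nabla V-Dv$ is passive and stabilizes the shape exponentially.
\end{lemma}

\begin{proof}
Take $S=V$ and $\mathcal T=\mathcal M\times\{0\}$. An eigenvalue $\lambda$ of the Jacobian satisfies $\bar w^T(\lambda^2M+\lambda(D^r+D)+H)w=0$ for some $w\ne0$, so it is zero or has negative real part. A Jordan chain at zero would give $Hw=0$ and $(D^r+D)w+Hw'=0$, hence $w^T(D^r+D)w=0$, which is impossible. Thus $\mathcal T$ is a center manifold consisting of equilibria, and nearby solutions converge exponentially to points of it \cite{carr}.
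\end{proof}

\section{Obstructions to Formation Stabilization}

\subsection{Force of a plain agent}

We say that a function $V(q)$ is \emph{plain at $i$} if $g_i=\nabla_iV$ is locally a function of $b_i$ alone and $g_i(Rq)=Rg_i(q)$ for rotations $R$ near the identity. The first lemma reduces a controller to such a function.

\begin{lemma}\label{lem:pot}
Suppose that a regular passive controller stabilizes the shape. Then there is a smooth function $V$ near $q^*$ that is plain at every plain agent, has a local minimum at $q^*$, and has all its critical points in $\Sigma$. If the stabilization is exponential, then $\ker\nabla^2V(q^*)\subset T_{q^*}\Sigma$.
\end{lemma}

\begin{proof}
Consider a point $(q,\xi,0)$ where $f=0$ and $\partial f/\partial\xi$ is nonsingular. The left side of \eqref{passive} vanishes there, so it is maximal and its derivatives vanish. The derivative in $\xi$ gives $\nabla_\xi S=0$. The derivative in $v$ then gives $u=-\nabla_qS$.

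By the implicit function theorem, $f(q,\xi,0)=0$ has a locally unique solution $\xi(q)$ near $(q^*,\xi^*)$. Put $V(q)=S(q,\xi(q))$. Then $\nabla V(q)=-u(q,\xi(q),0)$. For a plain agent, $\partial f_i/\partial\xi_i$ is the only nonzero block in its block row of $\partial f/\partial\xi$, so it is nonsingular. By local uniqueness, $\xi_i(q)$ depends only on $b_i$ and $\xi_i(Rq)=\rho_i(R)\xi_i(q)$. Hence $V$ is plain at $i$.

On $\mathcal T$ we have $v=0$ and $u=0$, so $\nabla\mathcal H=0$ by the first paragraph, and $\mathcal H$ is constant on $\mathcal T$. The solution from $(q,\xi(q),0)$ converges to $\mathcal T$ while $\mathcal H$ does not increase. Therefore $V(q)\ge V(q^*)$. If $\nabla V(q)=0$, this solution is constant, so it lies in $\mathcal T$ and $q\in\Sigma$. Finally, a null vector $\delta q$ of $\nabla^2V(q^*)$ gives the null vector $(\delta q,(\partial\xi/\partial q)\delta q,0)$ of the Jacobian. In the exponential case every such vector is tangent to $\mathcal T$.
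\end{proof}

Write $H_{ij}=\partial g_i/\partial q_j$ for the blocks of the Hessian of $V$. The next lemma recovers the force of a plain agent from the traces of these blocks.

\begin{lemma}\label{lem:trace}
(a) Fix $i$. If a vector $g_i$ and matrices $H_{ij}$, $j\ne i$, satisfy $z_{ij}^TH_{ij}=0$ and $\sum_{j\ne i}H_{ij}\Omega z_{ij}=\Omega g_i$ for every skew-symmetric $\Omega$, then
\begin{equation}\label{trace}
\sum_{j\ne i}\tr(H_{ij})\,z_{ij}=(d-1)\,g_i .
\end{equation}
(b) If $V$ is plain at $i$, then $\sum_jH_{ij}=0$, each $H_{ij}$ with $j\ne i$ is symmetric and annihilates $z_{ij}$, and \eqref{trace} holds at every point.
\end{lemma}

\begin{proof}
(a) Let $e_1,\dots,e_d$ be the standard basis and let $a\in\R^d$. Take $\Omega=e_ka^T-ae_k^T$, multiply by $e_k^T$, and sum over $k$. This gives
\[
\sum_{j\ne i}\big(\tr(H_{ij})\,a^Tz_{ij}-z_{ij}^TH_{ij}a\big)=(d-1)\,a^Tg_i ,
\]
and the second term in the sum is zero.

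(b) Translations do not change $b_i$, so $\sum_jH_{ij}=0$. By the chain rule, $H_{ij}=K_{ij}(b_i)/r_{ij}$ with $K_{ij}z_{ij}=0$, where $K_{ij}=0$ for $j\notin\mathcal N_i$. The matrix $H_{ii}=-\sum_{j\ne i}K_{ij}/r_{ij}$ is symmetric at every point. Moving $q_j$ along the ray from $q_i$ changes $r_{ij}$ and nothing else in this sum. Hence each $K_{ij}$ is symmetric, and $z_{ij}^TH_{ij}=0$. Differentiating $g_i(Rq)=Rg_i(q)$ at $R=I$ gives the other hypothesis of (a).
\end{proof}

\subsection{Lower bound on the number of informed agents}

\begin{theorem}\label{thm:lower}
Consider the agents \eqref{model} in $\R^d$ with any sensing graph. If the target positions of the informed agents lie in an affine hyperplane, then no regular passive controller stabilizes the shape. In particular, such a controller needs at least $d+1$ informed agents.
\end{theorem}

\begin{proof}
Suppose that such a controller exists and take $V$ from Lemma~\ref{lem:pot}. Let the hyperplane be $\{y:\nu^Ty=c\}$ with $|\nu|=1$, and put $h_n=\nu^Tq_n^*-c$. Then $h_n=0$ for every informed agent. For small $w\in\R^d$ define
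\[
q_n(w)=q_n^*+h_nw,\qquad \psi(w)=V(q(w)).
\]
At $q(w)$ we have $\nu^Tz_{ij}=(1+\nu^Tw)(h_j-h_i)$. Only plain agents $i$ contribute to the sums below, so Lemma~\ref{lem:trace}(b) gives
\begin{align*}
\Delta\psi&=\sum_{i,j}h_ih_j\tr H_{ij}=\sum_ih_i\sum_{j\ne i}(h_j-h_i)\tr H_{ij}\\
&=\frac{d-1}{1+\nu^Tw}\sum_ih_i\,\nu^Tg_i=\frac{d-1}{1+\nu^Tw}\,\nu^T\nabla\psi .
\end{align*}
By Hopf's strong maximum principle \cite[Theorem 3.5]{gt}, a solution of $\Delta\psi+\beta^T\nabla\psi=0$ on a ball, with $\beta$ bounded, is constant if it attains its minimum in the interior. Since $\psi$ has a local minimum at $0$, it is constant near $0$. Thus every $q(w)$ with small $w$ is a local minimizer of $V$, and so lies in $\Sigma$.

However, $q(\epsilon\nu)$ is the image of $q^*$ under an affine map that stretches the direction $\nu$ by $1+\epsilon$ and fixes the hyperplane. Because $q^*$ affinely spans $\R^d$, no other affine map sends $q^*$ to $q(\epsilon\nu)$. For small $\epsilon\ne0$ this map is not a similarity, which is a contradiction.
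\end{proof}

\subsection{Controllers with distance estimators}

An estimator that integrates the range rate $s_{ij}^T(v_j-v_i)$, which is the leading term of the estimator in \cite{li}, is not regular. We now allow arbitrary internal dynamics driven by bearings and relative velocities. In exchange, we assume that the storage is minimal at the target, as is usual in energy shaping.

\begin{theorem}\label{thm:est}
Let all agents be plain, with $\xi=(\xi_1,\dots,\xi_N)$, and let each $f_i$ be unchanged when a common vector is added to all velocities. Suppose that the controller is passive, that $x^*=(q^*,\xi^*,0)$ is an equilibrium, and that $S$ has a local minimum at $(q^*,\xi^*)$. Then, for every $A\in\R^{d\times d}$, the linearized closed loop has a solution with $v\equiv0$ and $\delta q_n\equiv Aq_n^*$. In particular, no estimate $\operatorname{dist}(q(t),\Sigma)\le Ce^{-\gamma t}|x(0)-x^*|$ with $\gamma>0$ holds for all initial states near $x^*$.
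\end{theorem}

\begin{proof}
Put $y=(\delta q,\delta\xi)$ and $Q=\nabla^2S(q^*,\xi^*)\succeq0$. Write the linearized controller as $\delta\dot q=v$, $\delta\dot\xi=F_yy+F_vv$, $\delta U=G_yy+G_vv$. Since $\nabla S$, $f$ and $u$ vanish at $x^*$, the second-order terms of \eqref{passive} give
\begin{equation}\label{linpass}
y^TQ\binom{v}{F_yy+F_vv}+(G_yy+G_vv)^Tv\le0 .
\end{equation}
So the linearized controller is passive with the nonnegative storage $\frac12y^TQy$.

Define $H\succeq0$ by $\delta q^TH\delta q=\min_{\delta\xi}y^TQy$. For fixed $\delta q$, the minimizers form the affine set on which $Qy=(H\delta q,0)$. At such a $y$ and $v=0$, the form \eqref{linpass} vanishes, and hence so does its gradient. This gives
\[
Q\binom{0}{F_yy}=0,\qquad G_yy=-H\delta q .
\]
The first identity shows that the set of minimizers is invariant when $v=0$. Thus for every $\delta q$ the linearized controller has a trajectory with $v\equiv0$ and constant force $-H\delta q$.

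We claim that $(H\delta q)_i=0$ whenever $\delta q$ changes $b_i$, to first order, in the same way as some infinitesimal rotation, possibly zero. Rotating the equilibrium gives a constant solution of the linearized equation of agent $i$ with the same input and zero force. Subtract it from the trajectory just found. The difference $\eta(t)$ solves that equation with zero input and produces the constant force $c=-(H\delta q)_i$. Now translate all agents from $\delta q=0$ with the common velocity $\epsilon c$, and set $\delta\xi_i=\eta(t)$ and $\delta\xi_j=0$ for $j\ne i$. This is a trajectory of the linearized controller, because bearings and relative velocities do not change. It delivers the constant power $\epsilon|c|^2+O(\epsilon^2)$ for all time. If $c\ne0$ and $\epsilon>0$ is small, the storage becomes negative. This proves the claim.

Apply the claim to translations, to rotations about $q_i^*$, and to the displacement of a single agent $j$ along $z_{ij}^*$. We obtain
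\[
\sum_jH_{ij}=0,\qquad \sum_{j\ne i}H_{ij}\Omega z_{ij}^*=0,\qquad H_{ij}z_{ij}^*=0 .
\]
Since $H_{ij}^T=H_{ji}$, Lemma~\ref{lem:trace}(a) applies with $g_i=0$. For $h_n=a^Tq_n^*$ it yields
\[
\sum_{k=1}^d(h\otimes e_k)^TH(h\otimes e_k)=\sum_ih_i\,a^T\sum_{j\ne i}\tr(H_{ij})z_{ij}^*=0 .
\]
As $H\succeq0$, it annihilates every $h\otimes e_k$, and hence every $(Aq_n^*)_n$. The corresponding trajectory has zero force, so it solves the linearized closed loop. An exponential estimate would pass to the linearization by differentiation with respect to the initial state. It fails there when $A$ is symmetric, traceless and nonzero.
\end{proof}

\section{Formation Stabilization}\label{sec:plane}

In this section $d=2$, and we identify $\R^2$ with $\mathbb C$. A planar shape is called \emph{generic} if no three of its points are collinear and no two of its triangles with a common side have the same circumradius. Generic shapes form an open set of full measure.

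Bearings are undefined at collisions, so a global analysis needs set-valued forces. Let $\sigma(y)=\{y/|y|\}$ for $y\ne0$, and let $\sigma(0)$ be the closed unit ball. For a function given as $W(x)=W_0(x)+\sum_at_a|L_a(x)|$, with $W_0$ smooth, $t_a\in\R$ and $L_a$ affine with linear part $L_a'$, put
\[
\partial W(x)=\nabla W_0(x)+\sum_at_a(L_a')^T\sigma(L_a(x)).
\]
This map is upper semicontinuous with compact convex values. It contains Clarke's generalized gradient, so $0\in\partial W$ at every local minimizer \cite{clarke}. We call $W$ a \emph{well at $x^*$} if:
\begin{itemize}
\item[(W1)] $L_a(x^*)\ne0$ for all $a$, $\nabla W(x^*)=0$ and $\nabla^2W(x^*)\succ0$;
\item[(W2)] for each $\delta>0$, the sets $\partial W(x)$ with $|x-x^*|\ge\delta$ are uniformly bounded away from $0$;
\item[(W3)] $W(x)\ge c|x|-C$ for some $c>0$ and $C\in\R$.
\end{itemize}
A well has its global minimum at $x^*$. We construct a well in the relative positions $q_n-q_1$, one agent at a time.

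\subsection{Controller of the agents 1, 2 and 3}

Put $z=q_2-q_1$ and $\zeta=q_3-q_1-c_0z$, where $c_0=z_{13}^*/z_{12}^*\in\mathbb C$. Define
\begin{equation}\label{V3}
V_3=V^z+V^\triangle,\qquad V^z=\frac{2|z-z^*|^2}{|z^*|},\qquad V^\triangle=\sqrt{|z|^2+|\zeta|^2}-|z| .
\end{equation}
The term $V^z$ is a displacement spring between the agents 1 and 2, of the kind used for scale and orientation control in \cite{li}. These two agents implement it in aligned frames.

The term $V^\triangle$ is invariant under translations and rotations, and is positively homogeneous of degree one. Its gradient therefore rotates with the triangle and does not depend on its size. On a noncollinear triangle, each of the three agents computes its force from its own two bearings and one interior angle received from a neighbor. Collinear triangles form a null set, so the values used there do not affect Filippov solutions \cite{filippov}.

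\begin{lemma}\label{lem:base}
$V_3$ is a well at $(z,\zeta)=(z^*,0)$.
\end{lemma}

\begin{proof}
At $(z^*,0)$ the gradient vanishes and the Hessian is $\operatorname{diag}(4I,I)/|z^*|$. Property (W3) follows from $V^\triangle\ge|\zeta|-|z|$. Suppose that $0\in\partial V_3$ at a point other than the origin. The $\zeta$-component gives $\zeta=0$, and then the $z$-component gives $z=z^*$. At the origin the $z$-component has norm at least $4-2$. Finally, the $z$-component is large when $|z|$ is large, and the norm of the $\zeta$-component tends to $1$ as $|\zeta|\to\infty$ with $z$ bounded. Upper semicontinuity now gives (W2).
\end{proof}

\subsection{Controllers of the remaining agents}

Each further agent is held by three others through couplings of constant tension. Negative tensions are needed for an agent outside the triangle of the three. They can create unwanted equilibria, but among four generic points there is always one for which they do not. The circle construction in the following proof is classical for the Weber problem; compare \cite{tellier}.

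\begin{lemma}\label{lem:four}
Four generic points can be labelled $a_0,\dots,a_3$ so that the following holds. Write $a_0=\sum_{j=1}^3\lambda_ja_j$ with $\sum_j\lambda_j=1$, and put
\[
t_j=\lambda_j|a_j-a_0|,\qquad \varphi(y)=\sum_{j=1}^3t_j|y-a_j| .
\]
Then $t_1+t_2+t_3>0$, the only solution of $0\in\partial\varphi(y)$ is $a_0$, and $\nabla^2\varphi(a_0)\succ0$.
\end{lemma}

\begin{proof}
Let $s_j(y)$ be the unit vector from $y$ to $a_j$. For any labelling, $\sum_jt_js_j(a_0)=0$. If one point is inside the triangle of the others, call it $a_0$. Then all $t_j$ are positive, $\varphi$ is convex, and its Hessian at $a_0$ is positive definite, so the lemma holds.

Otherwise the points form a convex quadrilateral. By genericity and the law of sines, opposite angles are neither equal nor supplementary. One pair of opposite angles therefore has sum less than $\pi$. Label the points cyclically so that this pair consists of the angle $\alpha$ at $a_0$ and the angle $\beta$ at $a_2$, with
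\[
\beta<\alpha,\qquad \alpha+\beta<\pi .
\]
Since the diagonals cross, $t_1,t_3>0>t_2$. The relation
\begin{equation}\label{balance}
t_1s_1(y)+t_3s_3(y)=|t_2|\,s_2(y)
\end{equation}
holds at $y=a_0$, and the triangle inequality gives $t_1+t_2+t_3>0$. Put $\alpha_1=\angle a_1a_0a_2$ and $\alpha_3=\angle a_2a_0a_3$. Suppose that $0\in\partial\varphi(y)$. There are three cases.

\emph{The point $y$ is not one of $a_1,a_2,a_3$.} Then \eqref{balance} holds, and it determines the angles between the three unit vectors. Thus $\angle a_1ya_3=\alpha$, and the ray from $y$ through $a_2$ divides this angle into $\alpha_1$ and $\alpha_3$. If $y$ were on the same side of the line $a_1a_3$ as $a_2$, then $a_2$ would be inside the triangle $ya_1a_3$, which would give $\beta>\alpha$. So $y$ is on the same side as $a_0$, and it lies on the arc $a_1a_0a_3$ of the circle $\Gamma$ through these three points. The ray meets the complementary arc at the point $w$ for which the arc from $a_1$ to $w$ has measure $2\alpha_1$. This point does not depend on $y$, and $w\ne a_2$ because $a_2\notin\Gamma$. Hence $y$ is the second intersection of the line $a_2w$ with $\Gamma$, which is $a_0$.

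\emph{The point $y$ is $a_2$.} This requires $|t_1s_1(y)+t_3s_3(y)|\le|t_2|$. The left side decreases strictly with the angle between the two unit vectors, and equals $|t_2|$ when that angle is $\alpha$. The angle is $\beta<\alpha$, so this case does not occur.

\emph{The point $y$ is $a_1$ or $a_3$.} By symmetry take $y=a_1$. This requires $\big|t_3s_3(y)-|t_2|s_2(y)\big|\le t_1$, that is, $\angle a_2a_1a_3\le\alpha_3$. Since $\alpha+\beta<\pi$, the point $a_0$ is outside the circle through $a_1,a_2,a_3$. It is on the same side of the line $a_2a_3$ as $a_1$. Therefore $\alpha_3<\angle a_2a_1a_3$, and this case does not occur either.

Because $\sum_jt_j>0$, the function $\varphi$ has a global minimizer, which must be $a_0$. So $\nabla^2\varphi(a_0)\succeq0$. Suppose that it has a null vector $\eta\ne0$, and put $\kappa_j=\eta^Ts_j(a_0)^\perp/|a_j-a_0|$. Then $\sum_jt_j\kappa_js_j(a_0)=0$. The three vectors $s_j(a_0)$ satisfy only one linear relation, so all $\kappa_j$ have a common value $\kappa$. All four points then lie on the circle or line $\eta^T(y-a_0)^\perp=\kappa|y-a_0|^2$, contrary to genericity.
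\end{proof}

We now number the agents. Start with any four. Give the number $N$ to the one that Lemma~\ref{lem:four} labels $a_0$, and call the other three its \emph{parents}. Add an unused agent to these three and repeat, assigning the numbers $N-1,\dots,4$. The last three agents are numbered $1,2,3$ and are the informed agents. Join them to each other, and join every other agent to its parents. In the resulting graph $\mathcal G$ the parents of each agent are mutually adjacent and have smaller numbers, and there are $3N-6$ edges.

For $n\ge4$, let $\lambda_j$ be the barycentric coordinates of $q_n^*$ with respect to its parents, and put $\lambda_n=-1$. Summing over the pairs among $n$ and its parents, define
\begin{equation}\label{Phi}
\Phi_n(q)=-\sum_{j<k}\lambda_j\lambda_k\,r_{jk}^*\,r_{jk}.
\end{equation}
Then $\nabla_j\Phi_n(q^*)=\lambda_j\sum_k\lambda_k(q_k^*-q_j^*)=0$ for all four agents $j$. When the parents are at their targets, $\Phi_n$ differs by a constant from the function $\varphi(q_n)$ of Lemma~\ref{lem:four}. For gains $\epsilon_4,\dots,\epsilon_N>0$ put
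\[
V_n=V_{n-1}+\epsilon_n\Phi_n,\qquad V=V_N .
\]
With $\mathcal L$ the Laplacian of $\mathcal G$, the controller is
\begin{equation}\label{law}
U\in-\partial V(q)-Dv,\qquad D=\big(\mathcal L+\operatorname{diag}(1,0,\dots,0)\big)\otimes I_2\succ0 .
\end{equation}
Away from collisions, the law of an agent $n\ge4$ is
\begin{equation}\label{plainlaw}
U_n=\sum_{j\in\mathcal N_n}\big(t_{nj}\,s_{nj}+v_j-v_n\big),
\end{equation}
where the constant $t_{nj}=t_{jn}$ is the coefficient of $r_{nj}$ in $V$. These agents are plain.

\subsection{Stability Analysis}

The couplings \eqref{Phi} exert uniformly bounded forces. A small gain therefore makes them a small perturbation on the whole configuration space.

\begin{lemma}\label{lem:well}
If $\epsilon_4,\dots,\epsilon_N$ are chosen successively small enough, then each $V_n$ is a well at the target, as a function of $(q_2-q_1,\dots,q_n-q_1)$.
\end{lemma}

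\begin{proof}
The case $n=3$ is Lemma~\ref{lem:base}, up to a linear change of coordinates. Suppose that $V_{n-1}(x)$ is a well at $x^*$, and put $y=q_n-q_1$. The point $(x^*,y^*)$ is critical for $V_n$.

By Lemma~\ref{lem:four} there is $r>0$ such that, on $B=\{|x-x^*|\le r,\ |y-y^*|\le r\}$, all terms are smooth, $\nabla^2V_{n-1}\succ0$ and $\nabla_y^2\Phi_n\succ0$. The Schur complement of the $y$-block in $\nabla^2V_n$ is $\nabla^2V_{n-1}+O(\epsilon_n)$, uniformly on $B$. So $V_n$ is strongly convex on $B$ for small $\epsilon_n$. This proves (W1), and (W2) within $B$.

The $y$-component of $\partial\Phi_n$ is $Y(x,y)=\sum_jt_j\sigma(q_n-q_j)$, where the sum is over the parents. By Lemma~\ref{lem:four}, $0\notin Y(x^*,y)$ for $y\ne y^*$. As $|y|\to\infty$, its norm tends to $\sum_jt_j>0$, uniformly for bounded $x$. By upper semicontinuity there is $r'\in(0,r]$, independent of $\epsilon_n$, such that $Y$ is bounded away from $0$ for $|x-x^*|\le r'$ and $|y-y^*|\ge r$.

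For $|x-x^*|\ge r'$, the set $\partial V_{n-1}(x)$ is bounded away from $0$, while $\partial\Phi_n$ is bounded on the whole space. So the $x$-component of $\partial V_n$ is bounded away from $0$ there for small $\epsilon_n$. These regions and $B$ cover the space, which proves (W2). Finally, $\Phi_n\ge(\sum_jt_j)|y|-C|x|$, which gives (W3) for small $\epsilon_n$.
\end{proof}

The main constructive result is the following.

\begin{theorem}\label{thm:plane}
Consider $N\ge3$ agents \eqref{model} in the plane and a generic shape, with the numbering, graph and gains constructed above. The memoryless controller \eqref{law} is passive with storage $V\ge0$, and only the agents $1,2,3$ are informed. For all masses and all friction matrices:
\begin{itemize}
\item[(a)] Every solution, from every initial state, converges to rest at a translate of $q^*$, and the shape is stabilized exponentially.
\item[(b)] For almost every initial state, no two agents ever collide.
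\item[(c)] If $V^z$ is deleted, the controller uses no distance and no common frame. It remains passive with nonnegative storage, and it stabilizes the shape exponentially in the local sense of Definition~\ref{def:stab}.
\end{itemize}
Consequently, the least number of informed agents with which a regular passive controller stabilizes a generic planar shape, on some sensing graph, is three.
\end{theorem}

\begin{proof}
The function $V-V^z$ is positively homogeneous of degree one and critical at $q^*$, so it vanishes there by Euler's identity. Hence $V\ge V(q^*)=0$ by Lemma~\ref{lem:well}.

(a) The closed loop is an upper semicontinuous differential inclusion with compact convex values and linear growth. Its solutions exist for all $t\ge0$ and include all Filippov solutions \cite{filippov}. If $L$ is linear, then $Lv=0$ at almost every time at which $Lq=0$. So for almost every $t$ we have $\dot V=g^Tv$ for every $g\in\partial V(q)$. This proves passivity and gives
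\[
\dot{\mathcal H}=-v^T(D^r+D)v .
\]
By (W3), $v$ and $x=(q_n-q_1)_{n\ge2}$ are bounded, and hence so is $\dot v$. Since $v$ is square integrable, Barbalat's lemma gives $v\to0$.

Suppose that $x(t_k)\to\bar x\ne x^*$ with $t_k\to\infty$. The compact convex set $\partial V(\bar x)$ does not contain $0$. By separation and upper semicontinuity, there is a vector $a$ with $a^Tg\ge1$ for all $g\in\partial V(x)$ and all $x$ near $\bar x$. Since $v\to0$, the solution stays near $\bar x$ on $[t_k,t_k+1]$ for large $k$. The momenta $\hat p=(p_2,\dots,p_N)$ then satisfy
\[
a^T\big(\hat p(t_k+1)-\hat p(t_k)\big)\le-1+o(1),
\]
which contradicts $v\to0$. Thus $x\to x^*$. Lemma~\ref{lem:std}, applied to the translates of $q^*$, and translation invariance complete the proof of (a).

(b) Fix $T>0$ and a bounded set of initial states. On $[0,T]$ their solutions stay in a bounded set $K$, with speeds at most $c$. Let $A_\delta$ consist of those initial states with $\min r_{ij}>\delta$ whose solution has a collision before time $T$. Before its first collision, each such solution spends a time at least $\delta/(2c)$ in $K_\delta=K\cap\{\min r_{ij}\le\delta\}$. The volume of $K_\delta$ is $O(\delta^2)$. Away from collisions the vector field is smooth and has constant divergence $-\kappa$, where $\kappa=\tr(M^{-1}(D^r+D))$. By the theorems of Fubini and Liouville,
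\[
\frac{\delta}{2c}\operatorname{vol}A_\delta\le Te^{\kappa T}\operatorname{vol}K_\delta .
\]
So $\operatorname{vol}A_\delta=O(\delta)$. The sets $A_\delta$ increase as $\delta$ decreases, so all of them are null. A countable union proves (b).

(c) The function $V-V^z$ equals $V$ when $z=z^*$. By rotation invariance, homogeneity and continuity, it is nonnegative everywhere and vanishes on $\Sigma$. Its Hessian at $q^*$ is positive definite on $\{\delta q_1=\delta q_2=0\}$, which is a complement of $T_{q^*}\Sigma$. Lemma~\ref{lem:std} applies with $\mathcal M=\Sigma$.

The last statement follows from (c) and Theorem~\ref{thm:lower}.
\end{proof}

\begin{remark}
The threshold does not depend on how well informed the informed agents are. Two agents that know the entire state are not enough, whereas three agents that each receive one angle are. The gains depend on the shape only. They may decrease quickly with $n$, and no convergence rate uniform in $N$ is claimed.
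\end{remark}

\section{Extension to prescribed graphs and higher dimensions}

\subsection{Prescribed planar graphs}

In the plane, constant tensions are the only possibility for a plain agent. This leads to an exact test when the graph and the informed agents are given.

\begin{theorem}\label{thm:lmi}
Let $d=2$, and fix $q^*$, a sensing graph, and a set $\mathcal I$ of informed agents. In every regular passive controller that stabilizes the shape, the steady-state force of a plain agent $i$ near $q^*$ is $\sum_{j\in\mathcal N_i}t_{ij}s_{ij}$ with constant $t_{ij}$. Such a controller with exponential stabilization exists if and only if there are numbers $\omega_{ij}=\omega_{ji}$, on the edges with at least one plain end, such that
\begin{equation}\label{lmi}
\sum_{j\in\mathcal N_i}\omega_{ij}z_{ij}^*=0\quad(i\notin\mathcal I),\qquad
\sum_{\{i,j\}}\omega_{ij}\,\big|P_{ij}^*(\delta q_j-\delta q_i)\big|^2>0
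\end{equation}
for every nonzero $\delta q$ that vanishes on $\mathcal I$.
\end{theorem}

\begin{proof}
Take $V$ from Lemma~\ref{lem:pot}. For a plain agent $i$, regard $g_i$ as a function of the polar angles $\phi_j$ of the bearings $s_{ij}$. Lemma~\ref{lem:trace}(b) gives
\[
\frac{\partial g_i}{\partial\phi_j}=-t_{ij}s_{ij}^\perp,\qquad g_i=-\sum_jt_{ij}s_{ij},
\]
where $t_{ij}=-r_{ij}\tr H_{ij}$ is a function of these angles. For $k\ne j$, equality of mixed derivatives gives $(\partial t_{ij}/\partial\phi_k)s_{ij}^\perp=(\partial t_{ik}/\partial\phi_j)s_{ik}^\perp$. So $\partial t_{ij}/\partial\phi_k=0$ wherever $s_{ij}$ and $s_{ik}$ are independent, and hence everywhere by continuity. Differentiating the formula for $g_i$ then gives $\partial t_{ij}/\partial\phi_j=0$. Thus $t_{ij}$ is constant.

Put $\omega_{ij}=t_{ij}/r_{ij}^*$. This is symmetric when both ends are plain, because $H_{ij}=H_{ji}^T$. The equalities in \eqref{lmi} say that $g_i(q^*)=0$. The quadratic form in \eqref{lmi} is the restriction of $\nabla^2V(q^*)\succeq0$. In the exponential case, a vector on which it vanishes is an infinitesimal similarity by Lemma~\ref{lem:pot}. This similarity vanishes on $\mathcal I$, which has at least three elements by Theorem~\ref{thm:lower}, so it is zero.

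Conversely, given $\omega$, put $W=\sum\omega_{ij}r_{ij}^*r_{ij}$ and
\[
V=W+\sum_{i\in\mathcal I}\big(k|q_i-q_i^*|^2-\nabla_iW(q^*)^Tq_i\big).
\]
Then $\nabla V(q^*)=0$, and $\nabla^2V(q^*)\succ0$ for large $k$. Apply Lemma~\ref{lem:std} with $\mathcal M=\{q^*\}$ and $D=I$.
\end{proof}

\begin{remark}
By \eqref{lmi}, an agent with only two neighbors must be informed. A triangulated Laman graph with $N\ge4$ has two nonadjacent vertices of degree two. On such a graph, one communicating triangle is therefore never enough for exponential stabilization by a regular passive controller. This is why Section~\ref{sec:plane} uses additional edges.
\end{remark}

\subsection{Higher dimensions}\label{sec:space}

For $d\ge3$, plain agents can implement couplings other than constant tensions. Let $T$ be a set of four mutually adjacent agents whose targets form a nondegenerate tetrahedron, and let $\theta_{ij}$ be its dihedral angles. Define
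\[
\Psi_T(q)=\sum_{\{i,j\}\subset T}r_{ij}\,(\theta_{ij}-\theta_{ij}^*).
\]
The Schl\"afli formula \cite{milnor} states that $\sum r_{ij}\,d\theta_{ij}=0$ for every deformation of a nondegenerate Euclidean tetrahedron. Hence
\begin{equation}\label{regge}
-\nabla_i\Psi_T=\sum_{j\in T\setminus\{i\}}(\theta_{ij}-\theta_{ij}^*)\,s_{ij}.
\end{equation}
If $T=\{i,j,k,l\}$, then $\theta_{ij}$ is the angle between $P_{ij}s_{ik}$ and $P_{ij}s_{il}$, which agent $i$ computes from its own bearings. So $\Psi_T$ is plain at every agent, and it is critical at the target. Put $\bar d=\max\{d+1,5\}$.

\begin{lemma}\label{lem:span}
Let $d\ge3$ and let the agents $0,1,\dots,\bar d$ be mutually adjacent. For an open set of targets of full measure, there is a linear combination $\Phi$ of the functions $r_{ij}$ and $\Psi_T$ such that $\nabla\Phi=0$ and $\nabla_0^2\Phi=I$ at the target.
\end{lemma}

\begin{proof}
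Assume that the targets are in general position. All quantities are evaluated at the target, and we write $s_j=s_{0j}$, $r_j=r_{0j}$. Formula \eqref{Phi}, applied to agent $0$ with $d+1$ parents, gives a function that is critical at the target. Its block $H_{00}=\sum_{j\ge1}\lambda_jP_{0j}$ has trace $d-1\ne0$. It therefore suffices to show that the blocks $H_{00}$ of the functions $\Psi_T$ span the traceless symmetric matrices.

Let $T=\{0,j,k,l\}$, and let $\hat s_k,\hat s_l$ be the unit vectors along $P_{0j}s_k,P_{0j}s_l$. By \eqref{regge} and Lemma~\ref{lem:trace}, the block $H_{0j}$ of $\Psi_T$ is symmetric, annihilates $s_j$, and has its range in the span of $s_j,s_k,s_l$. It thus acts in the plane of $\hat s_k$ and $\hat s_l$. It is traceless by \eqref{trace}, because $g_0=0$ and the three bearings are independent. Moving $q_j$ in the direction $\hat s_k$ keeps it in the face $0jk$. This leaves $\theta_{0k}$ unchanged and changes $\theta_{0l}$ at a nonzero rate. By \eqref{regge}, $H_{0j}\hat s_k$ is then a nonzero multiple of $\hat s_l$. Therefore $H_{0j}=c_j^{kl}J_j^{kl}/r_j$, where $c_j^{kl}\ne0$ depends only on the bearings and
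\[
J_j^{kl}=\frac{\hat s_k\hat s_l^T+\hat s_l\hat s_k^T-\gamma(\hat s_k\hat s_k^T+\hat s_l\hat s_l^T)}{1-\gamma^2},\qquad \gamma=\hat s_k^T\hat s_l ,
\]
is the reflection of that plane exchanging $\hat s_k$ and $\hat s_l$. Consequently
\begin{equation}\label{H00}
-H_{00}=\frac{c_j^{kl}}{r_j}J_j^{kl}+\frac{c_k^{jl}}{r_k}J_k^{jl}+\frac{c_l^{jk}}{r_l}J_l^{jk}.
\end{equation}

The following three facts hold for almost all bearings.

First, the matrices $J_1^{kl}$ with $2\le k<l\le d+1$ span the traceless symmetric matrices that annihilate $s_1$. Indeed, let $X$ be a symmetric operator on the hyperplane orthogonal to $s_1$, with $\tr(XJ_1^{kl})=0$ for all these pairs. With $x_k=\hat s_k^TX\hat s_k$, this means
\[
2\hat s_k^TX\hat s_l=(x_k+x_l)\,\hat s_k^T\hat s_l,\qquad 2\le k,l\le d+1 .
\]
The $d$ vectors $\hat s_k$ span the hyperplane and satisfy a single relation $\sum_k\mu_k\hat s_k=0$, with all $\mu_k\ne0$. Multiplying by $\mu_k$ and summing over $k$ gives $\sum_k\mu_kx_k\hat s_k=0$. So all $x_k$ are equal and $X$ is a multiple of the identity, as required.

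Second, the vectors $J_2^{kl}s_1$ with $3\le k<l\le\bar d$ span the hyperplane orthogonal to $s_2$. For $d=3$ this follows from the first fact, applied to the index $2$ and the indices $3,4,5$. For $d\ge4$, each of these vectors is a scalar multiple of a vector polynomial in the positions, so one example suffices. Take $s_2,\dots,s_{d+1}$ orthonormal and $s_1$ along their sum. The vectors are then nonzero multiples of $s_k+s_l$, and these span because there are $d-1\ge3$ indices.

Third, $s_2^TJ_3^{45}s_1\ne0$, because $J_3^{45}$ is nonzero and does not depend on $s_1$ or $s_2$.

Consider the map $X\mapsto Xs_1$ on traceless symmetric matrices. By the three facts, some of the $J_1^{kl}$ form a basis of its kernel, while some of the $J_2^{kl}$ together with $J_3^{45}$ are mapped to a basis of $\R^d$. Together they form a basis of the traceless symmetric matrices. Take the corresponding tetrahedra and fix the bearings. By \eqref{H00}, the determinant of their blocks $H_{00}$ in this basis is a polynomial in $1/r_1,\dots,1/r_{\bar d}$. Taking the leading coefficient successively in $1/r_1$, $1/r_2$ and $1/r_3$ leaves a product of nonzero numbers $c_j^{kl}$, up to sign. So the blocks span for almost all targets, and this is an open condition.
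\end{proof}

\begin{theorem}\label{thm:space}
Let $d\ge3$ and $N\ge d+1$. For an open set of targets of full measure, there are a sensing graph and a memoryless passive controller that stabilizes the shape exponentially, with at most $\max\{d+1,5\}$ informed agents. If $d=3$ and some target position is inside the convex hull of the others, four informed agents suffice. In this case, and whenever $d\ge4$, the bound $d+1$ of Theorem~\ref{thm:lower} is attained.
\end{theorem}

\begin{proof}
Let the first $k=\min\{N,\bar d\}$ agents be informed, and put $V_k=\sum_{n=2}^k|z_{1n}-z_{1n}^*|^2$. For each $n>k$, make $n$ and $\bar d$ earlier agents mutually adjacent. Let $\Phi_n$ be given by Lemma~\ref{lem:span}, with $n$ in the role of $0$, and put $V_n=V_{n-1}+\epsilon_n\Phi_n$. Each $V_n$ is critical at the target. By the Schur complement argument of Lemma~\ref{lem:well}, its Hessian in the relative positions is positive definite for successively small gains. Since every $\Phi_n$ is plain at every agent, Lemma~\ref{lem:std} with $D=I$ gives the controller.

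Now let $d=3$ and let some target position be inside the convex hull. By Carath\'eodory's theorem and general position, it is inside a tetrahedron of other target positions. Number these four agents $1,\dots,4$ and the interior agent $5$. Start with $k=4$, and define $\Phi_5$ by \eqref{Phi}. The barycentric coordinates are positive, so $\nabla_5^2\Phi_5=\sum_{j=1}^4\lambda_jP_{5j}^*\succ0$. Continue as before for $n\ge6$.
\end{proof}

\section{Formation maneuvers}

We return to the planar controller \eqref{law}. The plain law \eqref{plainlaw} contains no information on scale, orientation or desired velocity. These can therefore be commanded through the informed agents alone.

\begin{theorem}\label{thm:man}
In the setting of Theorem~\ref{thm:plane}, replace $z^*$ in $V^z$ by $\mu z^*$, for any nonzero $\mu\in\mathbb C$, and keep all tensions. Then every solution satisfies $q_n-q_1\to\mu(q_n^*-q_1^*)$ and $v_n\to0$ for all $n$. If moreover $D^r=0$ and agent $1$ adds a constant vector $v^*$ to its input, then every solution satisfies the same limit for the positions and $v_n\to v^*$ for all $n$.
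\end{theorem}

\begin{proof}
The new potential is $|\mu|\,V(q/\mu)$, which is a well at the relative positions of $\mu q^*$. The proof of Theorem~\ref{thm:plane}(a) applies to it. In the second case, $D(\mathbf 1\otimes v^*)=(v^*,0,\dots,0)$. So the variables $q_n-tv^*$ and $v_n-v^*$ satisfy the equations of the first case.
\end{proof}

\section{Examples}

Take $q_1^*=(4,3)$, $q_2^*=(20,0)$, $q_3^*=(8,-6)$ and $q_4^*=(0,0)$. This convex quadrilateral has an angle of about $74^\circ$ at agent 4 and about $37^\circ$ at agent 2, so Lemma~\ref{lem:four} selects agent 4 as the plain agent. Up to a common positive factor, its force at rest and its stiffness at the target are
\[
5s_{41}-8s_{42}+5s_{43},\qquad
P_{41}^*-\tfrac25P_{42}^*+\tfrac12P_{43}^*=\frac1{50}\begin{pmatrix}27&-12\\-12&28\end{pmatrix}\succ0 .
\]
Agent 4 is held outside the triangle of the others by two constant attractions and one constant repulsion.

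Next take the unit square, with a plain agent at $(0,0)$ and informed agents at $(1,0)$, $(1,1)$ and $(0,1)$. The equality in \eqref{lmi} forces $\omega$ to be a multiple of $(1,-1,1)$. The quadratic form then vanishes in the direction $(1,-1)$. By Theorem~\ref{thm:lmi} and symmetry, a regular passive controller needs all four agents to be informed in order to stabilize a square exponentially. So the genericity assumption in Theorem~\ref{thm:plane} cannot simply be dropped.

\section{Conclusions and future research}

A regular passive controller cannot stabilize a formation from the agents' own bearings and velocities alone: it needs informed agents that affinely span the space. For generic planar shapes, three informed agents are also sufficient on a suitable graph. The other agents need no communication, compass, range sensor or estimator, and one displacement measurement makes the convergence global. The bound $d+1$ is also attained, locally, for generic shapes in dimension $d\ge4$ and for generic spatial shapes with an interior agent.

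Several questions remain open. For generic shapes in $\R^3$ with at least five agents in convex position, we have not decided whether the minimum is four or five. The results for $d\ge3$ are local. For controllers that are not regular, Theorem~\ref{thm:est} does not cover estimators driven by absolute velocities, or formations with between one and $d$ informed agents. Finally, it would be useful to know how the best convergence rate depends on $N$ and on the number of informed agents.

\begin{thebibliography}{99}

\bibitem{oh} K.-K. Oh, M.-C. Park, and H.-S. Ahn. A survey of multi-agent formation control. \emph{Automatica}, 53:424--440, 2015.

\bibitem{jing} G. Jing, G. Zhang, H. W. J. Lee, and L. Wang. Angle-based shape determination theory of planar graphs with application to formation stabilization. \emph{Automatica}, 105:117--129, 2019.

\bibitem{li} N. Li, P. Borja, A. van der Schaft, and J. M. A. Scherpen. Angle-based formation stabilization and maneuvers in port-Hamiltonian form with bearing and velocity measurements. arXiv:2305.09991, 2023.

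\bibitem{stacey} G. Stacey and R. Mahony. A passivity-based approach to formation control using partial measurements of relative position. \emph{IEEE Transactions on Automatic Control}, 61(2):538--543, 2016.

\bibitem{basiri} M. Basiri, A. N. Bishop, and P. Jensfelt. Distributed control of triangular formations with angle-only constraints. \emph{Systems \& Control Letters}, 59(2):147--154, 2010.

\bibitem{chen} L. Chen, M. Cao, and C. Li. Angle rigidity and its usage to stabilize multiagent formations in 2-D. \emph{IEEE Transactions on Automatic Control}, 66(8), 2021.

\bibitem{chensun} L. Chen and Z. Sun. Globally stabilizing triangularly angle rigid formations. \emph{IEEE Transactions on Automatic Control}, 68(2), 2023.

\bibitem{wan} C. Wan. Signed dihedral-angle rigidity of three-dimensional graphs. arXiv:2612.40483.

\bibitem{zwg} J. Zhao, Y. Wu, and H. Garc\'ia de Marina. Almost-global planar formation control on any connected graph without a common orientation. arXiv:2611.27595, 2026.

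\bibitem{zz} S. Zhao and D. Zelazo. Bearing rigidity and almost global bearing-only formation stabilization. \emph{IEEE Transactions on Automatic Control}, 61(5):1255--1268, 2016.

\bibitem{zld} S. Zhao, Z. Li, and Z. Ding. Bearing-only formation tracking control of multiagent systems. \emph{IEEE Transactions on Automatic Control}, 64(11):4541--4554, 2019.

\bibitem{song} Z. Song, L. Liu, and G. Feng. Bearing-only formation tracking control for Euler-Lagrange multi-agent systems without inter-agent communication. arXiv:2609.29049, 2026.

\bibitem{yue} F.-Y. Yue and D. Zelazo. Transversal passivity and equilibrium forces in formation control. arXiv:2611.15690, 2026.

\bibitem{earnshaw} S. Earnshaw. On the nature of the molecular forces which regulate the constitution of the luminiferous ether. \emph{Transactions of the Cambridge Philosophical Society}, 7:97--112, 1842.

\bibitem{trinh} M. H. Trinh, B.-H. Lee, and H.-S. Ahn. The Fermat--Weber location problem in single integrator dynamics using only local bearing angles. \emph{Automatica}, 59:90--96, 2015.

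\bibitem{cheah} H. L. Cheah, M. Deghat, and J. Guivant. Bearing-only solution to the Fermat-Weber location problem for unicycle agent. arXiv:2605.22114, 2026.

\bibitem{tellier} L.-N. Tellier. \emph{\'Economie spatiale: rationalit\'e \'economique de l'espace habit\'e}. Ga\"etan Morin, 1985.

\bibitem{connelly} R. Connelly. Rigidity and energy. \emph{Inventiones Mathematicae}, 66:11--33, 1982.

\bibitem{lin} Z. Lin, L. Wang, Z. Chen, M. Fu, and Z. Han. Necessary and sufficient graphical conditions for affine formation control. \emph{IEEE Transactions on Automatic Control}, 61(10):2877--2891, 2016.

\bibitem{zhao} S. Zhao. Affine formation maneuver control of multiagent systems. \emph{IEEE Transactions on Automatic Control}, 63(12):4140--4155, 2018.

\bibitem{alfakih} A. Y. Alfakih, N. Taheri, and Y. Ye. On stress matrices of $(d+1)$-lateration frameworks in general position. \emph{Mathematical Programming}, 137:1--17, 2013.

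\bibitem{regge} T. Regge. General relativity without coordinates. \emph{Il Nuovo Cimento}, 19:558--571, 1961.

\bibitem{carr} J. Carr. \emph{Applications of Centre Manifold Theory}. Springer, 1981.

\bibitem{gt} D. Gilbarg and N. S. Trudinger. \emph{Elliptic Partial Differential Equations of Second Order}. Second edition, Springer, 1983.

\bibitem{clarke} F. H. Clarke. \emph{Optimization and Nonsmooth Analysis}. Wiley, 1983.

\bibitem{filippov} A. F. Filippov. \emph{Differential Equations with Discontinuous Righthand Sides}. Kluwer, 1988.

\bibitem{milnor} J. Milnor. The Schl\"afli differential equality. In \emph{Collected Papers, Volume 1: Geometry}. Publish or Perish, 1994.

\end{thebibliography}

\end{document}
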